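# Dispersive Information Routing with Helpers: A Larger Achievable Region and a Converse for Bipartite Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost lossless communication of correlated sources under dispersive information routing, where each source may address a separate packet to every subset of the sinks. Viswanatha, Akyol and Rose gave an achievable rate region for this problem. We give a single-letter region that contains theirs for every network, and that lowers the cost by a factor of at least $M/2-1$ on a family of networks with $M$ sinks. We then prove a matching converse under three assumptions: the helpers split into two conditionally independent classes; each helper of a sink depends on the other sources only through those the sink requests; and the packets obey a nesting condition, which is automatic for two sinks. This determines the rate region of every network with two sources and two sinks, including the example with mutual helpers that was left open. The first assumption cannot be dropped. When sink $k$ requests every source except the $k$th, our formula is exact for all Markov random fields on a given graph if and only if the graph is bipartite.

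## I. Introduction

When correlated measurements must be delivered to several sinks, the communication cost depends on both compression and routing. A source can lower this cost by sending information to a sink that does not request it. Such a source is called a *helper*. Helpers are difficult to analyze because a single packet may then serve one sink as data and another as side information.

Viswanatha, Akyol and Rose [1] introduced dispersive information routing (DIR), in which each source sends one packet to each subset of the sinks. Their main theorem is an achievable region for the packet rates. They proved converses for networks without helpers and for a two-sink network with one helper. For their basic example, in which two sources help each other, they gave only an inner bound.

This paper improves that theorem in two ways. First, we enlarge the region (Theorem 1). The reduction in cost can be unbounded, and one helper suffices to obtain it (Theorem 2). Second, and this is our main result, we show that the enlarged region is complete for a class of networks with arbitrarily many sources, helpers and sinks (Theorem 3). The class is defined by two conditional independence assumptions and a nesting assumption on the packets. On this class the region has a short formula with bounded auxiliary alphabets. For Markov random fields, the first assumption holds when the dependence graph is bipartite. We show that on every other graph some source violates the formula (Theorem 4). We do not determine the rate region of a general DIR network.

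Section II discusses earlier work, and Section III presents two simple networks. Section IV contains the general setup and the achievable region. Section V proves the converse and examines its scope. The longer calculations are in the appendices.

## II. Prior Work

Lossless distributed coding goes back to Slepian and Wolf [2]. Wyner [3] and Ahlswede and Körner [4] solved the problem with one sink and one helper. Han and Kobayashi [5] and Csiszár and Körner [6] studied general source networks, for which multi-letter characterizations are available. Gelfand and Pinsker [7] solved the one-sink problem with conditionally independent helpers.

The closest converse to ours is that of Courtade and Weissman [8] for two encoders and one decoder under logarithmic loss. Their result corresponds to the network of Section III-B with two of its six packets removed. We take from the proof of their strengthened converse the device of conditioning on the past of one source and the future of the other. Here it is extended to two classes of sources, and to sinks with different demands and different packets.

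On the achievability side, Körner and Marton [9] showed that two helpers can gain by using the same linear code. Ahlswede and Han [10] and Krithivasan and Pradhan [11] combined this with quantization. For multiple descriptions, Shirani and Pradhan [12] showed gains from coset codes and from binning one codebook into several descriptions. Theorem 1 combines these known ideas in the DIR setting. Its proof uses the random binning method of Yassaee, Aref and Gohari [13] (see also [14]), and a rank analysis in the spirit of Lim et al. [15].

Multi-letter codes are known to beat single-letter regions in distributed lossy coding [16] and in two-description coding [17]. Theorem 4 is a result of this kind, obtained by an arithmetic construction. The joint optimization of Slepian–Wolf coding and routing, which DIR generalizes, is due to Cristescu et al. [18].

## III. Simple Networks

### A. Notation

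Sources are indexed by $\Sigma$, with $|\Sigma|=N$, and sinks by $\Pi=\{1,\dots,M\}$. The samples $X(t)=(X_i(t))_{i\in\Sigma}$ are iid copies of $X$. Node $E_i$ observes $X_i^n$. Sink $S_k$ requests the sources in a nonempty set $\Sigma_k$, and $\Pi_i=\{k:i\in\Sigma_k\}$. We write $X_\Gamma=(X_i)_{i\in\Gamma}$ and $X_{-i}=X_{\Sigma\setminus\{i\}}$. Alphabets are finite and logarithms are binary.

The packet from $E_i$ to a nonempty set $K\subseteq\Pi$ has rate $R_{i,K}$. Put $\mathcal J(k)=\{K\subseteq\Pi:k\in K\}$. An *up-set* is a family of nonempty subsets of $\Pi$ that is closed under taking supersets.

Auxiliary variables $(W_i)_{i\in\Sigma}$ are *separately generated*, with time-sharing variable $Q$, if the joint pmf is
$$p(q)\,p(x)\prod_{i\in\Sigma}p(w_i|x_i,q).\tag{1}$$

### B. Two sources that help each other

Let $N=M=2$, and let $S_k$ request $X_k$ only. This is the network of [1, Section III-C]. Theorem 3 shows that, for every source distribution, its rate region consists of the nonnegative tuples satisfying
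$$\begin{aligned}
R_{1,1}&\ge H(X_1|V_1,V_2,Q),\\
R_{1,1}+R_{1,12}&\ge H(X_1|V_2,Q),\\
R_{2,1}+R_{2,12}&\ge I(X_2;V_2|X_1,Q),\\
R_{1,1}+R_{2,1}+R_{2,12}&\ge H(X_1|V_1,Q)+I(X_2;V_2|X_1,Q),\\
R_{1,1}+R_{1,12}+R_{2,1}+R_{2,12}&\ge H(X_1)+I(X_2;V_2|X_1,Q),
\end{aligned}\tag{2}$$
and the five inequalities with $1$ and $2$ exchanged, for some separately generated $V_1,V_2$.

One auxiliary variable per encoder suffices. Node $E_1$ forms a description $V_1$ for $S_2$ and puts independent bin indices of it in the two packets that reach $S_2$. Its remaining packet carries a bin index of $X_1$.

### C. One helper behind a collector

Let $\mathbb F$ be a finite field with distinct elements $c_1,\dots,c_M$, and put $z=\log|\mathbb F|$. There are $2M+1$ sources:

- $X_0=(X_0',X_0'')$ is uniform on $\mathbb F^2$.
- $Z_k=X_0'+c_kX_0''$ for $k\in\Pi$. These are uniform and pairwise independent.
- $Y_k=Z_k$, except on an independent event of probability $\varepsilon$, on which all the $Y_k$ are erased.

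Sink $S_k$ requests $(Y_k,Z_k)$. A collector node is joined to the node of $X_0$ with weight $1$, to the node of each $Z_k$ with weight $M$, and to each sink with weight $M^{-2}$. The node of $Y_k$ is joined to $S_k$ with weight $0$.

The helper $X_0$ can apply one matrix to both of its coordinate sequences and send the two syndromes to all sinks. Sink $S_k$ combines them into a syndrome of $Z_k^n$ and fills in its erasures. The helper's rate is $2\varepsilon z$, although no sink decodes $X_0$. For small $\varepsilon$, Theorem 2 shows that every point of the region of [1] costs at least about $M\varepsilon z$.

## IV. General Setup and a Larger Achievable Region

### A. Codes, costs and the earlier region

A code of length $n$ maps $X_i^n$ to indices $T_{i,K}$, one for each nonempty $K\subseteq\Pi$. Sink $S_k$ estimates $X^n_{\Sigma_k}$ from the indices with $k\in K$. A tuple $(R_{i,K})$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rates at most $R_{i,K}+\epsilon$ and error probability at most $\epsilon$. The achievable tuples form a closed convex set $\mathcal R$.

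As in [1], the source nodes and sinks are distinct nodes of an undirected weighted graph. The cost of a tuple is $\sum_{i,K}d_i(K)R_{i,K}$, where $d_i(K)$ is the least weight of a tree joining $E_i$ to the sinks in $K$.

We now recall the region of [1, Theorem 1]. Take separately generated variables $(U_{i,K})_K$, $i\in\Sigma$, with $Q$ constant. Take real numbers $\rho_{i,K}$ and nonnegative rates $R''_{i,K},\tilde R_{i,K}$, where $\tilde R_{i,K}=0$ unless $K\subseteq\Pi_i$. Write $U_{i,\mathcal A}=(U_{i,K})_{K\in\mathcal A}$ and $\rho_i(\mathcal A)=\sum_{K\in\mathcal A}\rho_{i,K}$. The constraints are
$$\rho_i(\mathcal A)\le H(U_{i,\mathcal A}|X_i),\tag{3}$$
$$\sum_i\sum_{K\in\mathcal J(k)\setminus\mathcal A_i}(R''_{i,K}+\rho_{i,K})\ge H\big(U_{\Sigma,\mathcal J(k)}\,\big|\,(U_{i,\mathcal A_i})_i\big),\tag{4}$$
$$\sum_{i\in\Gamma}\sum_{K\ni k}\tilde R_{i,K}\ge H\big(X_\Gamma\,\big|\,X_{\Sigma_k\setminus\Gamma},U_{\Sigma,\mathcal J(k)}\big),\tag{5}$$
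for all $i$ and $k$, all up-sets $\mathcal A$, all up-sets $\mathcal A_i\subseteq\mathcal J(k)$, and all $\Gamma\subseteq\Sigma_k$. The region $\mathcal R_{\rm VAR}$ is the closed convex hull of the tuples with $R_{i,K}\ge R''_{i,K}+\tilde R_{i,K}$. We call these its *generating tuples*.

The statement in [1] uses the codebook rates $R'_{i,K}=H(U_{i,K}|(U_{i,K'})_{K'\supsetneq K})-\rho_{i,K}$. It also imposes (1) only on the variables that reach each individual sink. Replacing the joint law by $p(x)\prod_ip(u_i|x_i)$ changes none of the entropies in (3)–(5), so our formulation loses nothing.

### B. Linear power binning

Fix a finite field $\mathbb F$ and separately generated random vectors $U_i$ over $\mathbb F$. Let $L_i$ be the space of linear forms in the coordinates of $U_i$, and let $L=\bigoplus_iL_i$. For a subspace $B\subseteq L$, let $U_B$ denote the values of the forms in $B$.

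The scheme uses finitely many *hashes* $h$, each of which is a random matrix of rate $r_h\ge0$. For each hash, encoder $i$ chooses a subspace $F_{h,i}\subseteq L_i$ of forms whose hash values are fixed in advance. It also chooses subspaces $P_{h,i,K}\subseteq L_i$ of forms whose hash values are sent in packet $(i,K)$. By linearity, $S_k$ knows the hash value of every form in
$$C_{h,k}=\sum_i\Big(F_{h,i}+\sum_{K\ni k}P_{h,i,K}\Big).$$
Sink $S_k$ decodes a subspace $D_k\subseteq L$ with $H(X_{\Sigma_k}|U_{D_k},Q)=0$. For all $i$ and $k$ we require
$$\sum_hr_h\dim(F_{h,i}\cap B)\le H(U_B|X_i,Q)\quad\text{for all subspaces }B\subseteq L_i,\tag{6}$$
$$\sum_hr_h\big[\dim(C_{h,k}\cap D_k)-\dim(C_{h,k}\cap B)\big]\ge H(U_{D_k}|U_B,Q)\quad\text{for all subspaces }B\subseteq D_k.\tag{7}$$
Let $\mathcal R_{\rm LIN}$ be the closed convex hull, over all such choices, of the tuples with
$$R_{i,K}\ge\sum_hr_h\dim P_{h,i,K}.\tag{8}$$

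**Theorem 1.** *For every network and source distribution, $\mathcal R_{\rm VAR}\subseteq\mathcal R_{\rm LIN}\subseteq\mathcal R$.*

*Remark 1.* The Körner–Marton code, which is the counterexample to completeness noted in [1, Remark 1], is a special case. It has one hash, and $D_k$ is spanned by the sum of the two helpers' coordinates.

We first record the special case in which variables are binned without being combined.

**Lemma 1.** *Let encoder $i$ have finitely many descriptions $W_\ell$, $\ell\in\Lambda_i$, with the tuples $W_{\Lambda_i}$ separately generated. For each sink choose $\Lambda(k)\subseteq\bigcup_i\Lambda_i$ with $H(X_{\Sigma_k}|W_{\Lambda(k)},Q)=0$. Suppose that nonnegative fixed rates $\rho_\ell$ and sent rates $r_{\ell,K}$ satisfy*
$$\sum_{\ell\in G}\rho_\ell\le H(W_G|X_i,Q)\quad\text{for all }i\text{ and }G\subseteq\Lambda_i,\tag{9}$$
$$\sum_{\ell\in\Lambda(k)\setminus G}\Big(\rho_\ell+\sum_{K\ni k}r_{\ell,K}\Big)\ge H(W_{\Lambda(k)}|W_G,Q)\quad\text{for all }k\text{ and }G\subseteq\Lambda(k).\tag{10}$$
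*Then every tuple with $R_{i,K}\ge\sum_{\ell\in\Lambda_i}r_{\ell,K}$ lies in $\mathcal R_{\rm LIN}$.*

*Proof.* Embed each $W_\ell$ as one coordinate over a large field, with coordinate form $e_\ell$. For each $\ell$, use one fixed hash of rate $\rho_\ell$ and, for each $K$, one sent hash of rate $r_{\ell,K}$. All of these act only on the span of $e_\ell$. Let $D_k$ be spanned by the $e_\ell$ with $\ell\in\Lambda(k)$.

Given $B$, put $G=\{\ell:e_\ell\in B\}$. The left sides of (6) and (7) equal those of (9) and (10). Since $U_B$ determines $W_G$, conditions (6) and (7) follow. ∎

Suppose that we add to $G$ a description that is a function of one already in $G$. The right sides of (9) and (10) are unchanged, and the conditions become no weaker. It therefore suffices to check sets $G$ that are closed under such additions.

*Proof of Theorem 1.* The second inclusion is proved in Appendix A. For the first, take a generating tuple of $\mathcal R_{\rm VAR}$. Append an independent uniform variable to each $U_{i,K}$ and add its entropy to $\rho_{i,K}$. This preserves (3)–(5), so we may assume that $\rho_{i,K}\ge0$.

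Apply Lemma 1 with two kinds of descriptions.

- The description $W_{i,K}=(U_{i,K'})_{K'\supseteq K}$ has fixed rate $\rho_{i,K}$. It is sent only in packet $(i,K)$, at rate $R''_{i,K}$.
- The description $X_i$ has fixed rate $0$. It is sent in each packet $(i,K)$ at rate $\tilde R_{i,K}$.

Sink $S_k$ decodes $X_{\Sigma_k}$ and all $W_{i,K}$ with $k\in K$. We need only check sets $G$ that consist of an up-set $\mathcal A_i$ for each encoder and some of the sources. For these sets, (9) is (3). Condition (10) follows from the sum of (4) and (5), where $\Gamma$ is the set of requested sources not in $G$. ∎

**Theorem 2.** *Let $M\ge5$ and $\varepsilon=1/(2M^5)$ in the network of Section III-C. Then $\mathcal R_{\rm LIN}$ contains a point of cost $2\varepsilon z(1+1/M)$ at which only $X_0$ acts as a helper. Every point of $\mathcal R_{\rm VAR}$ costs at least $M\varepsilon z/(1+1/M)$. The ratio of these costs is at least $M/2-1$.*

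The lower bound places no restriction on the packets or on which sources help. The proof is in Appendix C.

## V. Outer Bounds for Bipartite Dependence

### A. The complete rate region

Let $\mathcal P_i$ be the family of sink sets that $E_i$ may address. Unrestricted DIR is the case in which $\mathcal P_i$ contains all nonempty sets. Let $\mathcal R(\mathcal P)$ consist of the points of $\mathcal R$ with $R_{i,K}=0$ for $K\notin\mathcal P_i$.

The *trace* of packet $(i,K)$ is $K\setminus\Pi_i$, the set of its recipients that do not request $X_i$. Let $\mathcal T_i$ be the family of nonempty traces of packets in $\mathcal P_i$. Source $i$ *helps* sink $k$ if $k$ belongs to a member of $\mathcal T_i$. Let $\mathcal H$ be the set of sources that help some sink. Our assumptions are as follows.

**(A)** There is a partition $\mathcal H=\mathcal H_1\cup\mathcal H_2$ such that, for $a=1,2$, the sources in $\mathcal H_a$ are mutually independent given $X_{\Sigma\setminus\mathcal H_a}$. A part may be empty.

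**(B)** If $i$ helps $k$, then $X_i\leftrightarrow X_{\Sigma_k}\leftrightarrow X_{-i}$ is a Markov chain.

**(C)** For every $i$ and $k$, the traces of the packets in $\mathcal P_i$ that contain $k$ are totally ordered by inclusion.

Take separately generated variables $(V_{i,\tau})_{\tau\in\mathcal T_i}$ such that $V_{i,\tau'}$ is a function of $V_{i,\tau}$ whenever $\tau\subseteq\tau'$. Put $V_{i,\emptyset}=X_i$. Let
$$\mathcal I_k=\{(i,K):K\in\mathcal P_i,\ k\in K\}$$
be the set of packets that reach $S_k$. For $\mathcal S\subseteq\mathcal I_k$, write $V_{\mathcal S}=(V_{i,K\setminus\Pi_i})_{(i,K)\in\mathcal S}$.

Let $\mathcal R^*$ be the set of nonnegative tuples, supported on the families $\mathcal P_i$, that for some such variables satisfy
$$\sum_{(i,K)\in\mathcal S}R_{i,K}\ \ge\ I\big(X;\,X_{\Sigma_k},V_{\mathcal I_k}\,\big|\,V_{\mathcal I_k\setminus\mathcal S},Q\big)\quad\text{for all }k\text{ and }\mathcal S\subseteq\mathcal I_k.\tag{11}$$
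Let $\kappa=\sum_k2^{|\mathcal I_k|}$ be the number of these inequalities.

**Theorem 3.** *Assume (C). Then $\mathcal R^*\subseteq\mathcal R_{\rm LIN}$. The region $\mathcal R^*$ is closed, and it is unchanged if $Q$ is restricted to $\kappa+1$ values and each $V_{i,\tau}$ to $(|\mathcal X_i|+\kappa)^M$ values. If (A) and (B) also hold, then*
$$\mathcal R(\mathcal P)=\mathcal R^*.$$

*Remark 2.* Under (A)–(C), finding the minimum cost with packet families $\mathcal P_i$ is therefore a finite-dimensional optimization, for any edge weights. We do not claim that $\mathcal R_{\rm VAR}$ is strictly smaller on this class.

*Remark 3.* The case $\mathcal H=\emptyset$ is the no-helper theorem of [1]. The one-helper network solved in [1, Theorem 3] need not satisfy (B), but $\mathcal R_{\rm LIN}$ is complete there as well, by Theorem 1.

The converse rests on the following lemma. Assume (A), and for $1\le t\le n$ put
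$$Q_t=\Big(\big(X_{\Sigma\setminus\mathcal H_2}(s)\big)_{s<t},\ \big(X_{\Sigma\setminus\mathcal H_1}(s)\big)_{s>t}\Big).$$
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the sources. Set $X=X(J)$ and $Q=(J,Q_J)$.

**Lemma 2.** *Let $W_i$ be any function of $X_i^n$, for each $i\in\Sigma$.*

*(a) The variables $(Q,X,(W_i)_i)$ satisfy (1).*

*(b) Let $S\subseteq\Sigma$ and $\Gamma\subseteq\mathcal H\setminus S$, and suppose that $X_i\leftrightarrow X_S\leftrightarrow X_{-i}$ for every $i\in\Gamma$. Then*
$$H(X^n|X_S^n,W_\Gamma)=nH(X|X_S,W_\Gamma,Q).$$

*(c) $H(X^n|W_\Sigma)\ge nH(X|W_\Sigma,Q)$.*

*Proof.* (a) At every time $s\ne t$, the variable $Q_t$ reveals either $X_{\Sigma\setminus\mathcal H_1}(s)$ or $X_{\Sigma\setminus\mathcal H_2}(s)$. By (A) and memorylessness, the $N$ sequences $(X_i(s))_{s\ne t}$ are mutually independent given $Q_t$. These sequences and $Q_t$ are jointly independent of $X(t)$. This gives (1).

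(b) We first show that, for every $i\in\mathcal H$,
$$H(X_i^n|X_{-i}^n,W_i)=nH(X_i|X_{-i},W_i,Q).\tag{12}$$
Let $i\in\mathcal H_1$, and expand the left side by the chain rule in increasing time. The $t$th term conditions on $W_i$, on $X_{-i}^n$ and on the past of $X_i$. The variable $Q_t$ contains the past of $X_i$ and none of its future. Hence this term equals
$$H\big(X_i(t)\,\big|\,W_i,X_{-i}(t),Q_t,(X_{-i}(s))_{s\ne t}\big).$$
By the proof of (a), the last group of variables is independent of $(X(t),X_i^n)$ given $Q_t$, so it can be deleted. Summing over $t$ gives (12). For $i\in\mathcal H_2$, use the chain rule in decreasing time.

Now put $O=\Sigma\setminus(S\cup\Gamma)$. Given $X_S$, the variables $X_i$ with $i\in\Gamma$ and the tuple $X_O$ are mutually independent. Therefore
$$H(X^n|X_S^n,W_\Gamma)=nH(X_O|X_S)+\sum_{i\in\Gamma}H(X_i^n|X_{-i}^n,W_i).$$
By (a), we likewise have
$$H(X|X_S,W_\Gamma,Q)=H(X_O|X_S)+\sum_{i\in\Gamma}H(X_i|X_{-i},W_i,Q).$$
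Together with (12), these identities prove (b). Note that adding $W_S$ to the conditioning changes neither side of (b).

(c) Take $S=\Sigma\setminus\mathcal H_2$. Since $Q_t$ contains the past of $X_S$,
$$H(X_S^n|W_\Sigma)\ge nH(X_S|W_\Sigma,Q).$$
By (A), part (b) applies with $\Gamma=\mathcal H_2$ and gives
$$H(X^n|X_S^n,W_\Sigma)=nH(X|X_S,W_\Sigma,Q).$$
Adding the last two relations proves (c). ∎

*Proof of Theorem 3.* The cardinality bounds and closedness are proved in Appendix B.

**Achievability.** By (C), two members of $\mathcal T_i$ are either nested or disjoint. They therefore form a forest, in which the parent $\tau^+$ of $\tau$ is the smallest member strictly containing it. For a root $\tau$, let $V_{i,\tau^+}$ be constant.

Also by (C), each inequality in (11) involves only one chain of variables from each encoder. We may thus replace the conditional law at encoder $i$ by
$$\prod_{\tau\in\mathcal T_i}p(v_{i,\tau}|v_{i,\tau^+},x_i,q),\tag{13}$$
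because this preserves the law along every chain.

Apply Lemma 1 with the descriptions $V_{i,\tau}$ and $X_i$. Give $X_i$ fixed rate $0$, and give $V_{i,\tau}$ fixed rate $H(V_{i,\tau}|V_{i,\tau^+},X_i,Q)$. Packet $(i,K)$ carries a hash of $V_{i,K\setminus\Pi_i}$ at rate $R_{i,K}$. Let $\Lambda(k)$ consist of the requested sources, the variables in $V_{\mathcal I_k}$, and their ancestors in the forests.

It suffices to check sets $G$ that are closed under taking ancestors. By (13), condition (9) then holds with equality, and
$$H(W_{\Lambda(k)}|W_G,Q)=I(X;W_{\Lambda(k)}|W_G,Q)+\sum_{\ell\in\Lambda(k)\setminus G}\rho_\ell.$$
Let $\mathcal S$ be the set of packets in $\mathcal I_k$ whose descriptions are not in $G$. Then $W_G$ determines $V_{\mathcal I_k\setminus\mathcal S}$, so
$$I(X;W_{\Lambda(k)}|W_G,Q)\le H(X|V_{\mathcal I_k\setminus\mathcal S},Q)-H(X|X_{\Sigma_k},V_{\mathcal I_k},Q).$$
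By (11), the right side is at most $\sum_{\mathcal S}R_{i,K}$. This proves (10). Hence $\mathcal R^*\subseteq\mathcal R_{\rm LIN}$, and so $\mathcal R^*\subseteq\mathcal R(\mathcal P)$.

**Converse.** Take a sequence of codes achieving a point of $\mathcal R(\mathcal P)$. Packets outside the families $\mathcal P_i$ have total entropy $o(n)$. By Fano's inequality, it follows that $H(X_{\Sigma_k}^n|T_{\mathcal I_k})=o(n)$. Define
$$\tilde V_{i,\tau}=(T_{i,K}:K\in\mathcal P_i,\ K\setminus\Pi_i\supseteq\tau)\quad(\tau\in\mathcal T_i),\qquad\tilde V_{i,\emptyset}=X_i^n.$$
These variables have the required functional relations. Define $\tilde V_{\mathcal S}$ in the same way as $V_{\mathcal S}$.

Fix $k$ and $\mathcal S\subseteq\mathcal I_k$. The tuple $\tilde V_{\mathcal I_k\setminus\mathcal S}$ determines $T_{\mathcal I_k\setminus\mathcal S}$. Moreover, $(X^n_{\Sigma_k},T_{\mathcal I_k})$ determines $\tilde V_{\mathcal I_k}$. This is clear for the entries with $i\in\Sigma_k$. If $i\notin\Sigma_k$, the trace of each packet from $i$ to $k$ contains $k$, so the corresponding entry consists of packets that reach $S_k$. Consequently,
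$$\begin{aligned}
H(X^n|\tilde V_{\mathcal I_k\setminus\mathcal S})-H(X^n|X^n_{\Sigma_k},\tilde V_{\mathcal I_k})
&\le H(X^n_{\Sigma_k},T_{\mathcal I_k}|T_{\mathcal I_k\setminus\mathcal S})\\
&\le n\sum_{(i,K)\in\mathcal S}R_{i,K}+o(n).
\end{aligned}$$

Apply Lemma 2(c) to the first entropy on the left. Apply Lemma 2(b) to the second, with $S=\Sigma_k$ and $\Gamma$ the set of helpers of $S_k$; this is permitted by (B). We obtain
$$\sum_{(i,K)\in\mathcal S}R_{i,K}+o(1)\ge H(X|\tilde V_{\mathcal I_k\setminus\mathcal S},Q)-H(X|X_{\Sigma_k},\tilde V_{\mathcal I_k},Q).$$
By Lemma 2(a), replacing an entry $X_i^n$ by $X_i$ changes neither entropy. Thus (11) holds up to $o(1)$ with $V_{i,\tau}=\tilde V_{i,\tau}$ for $\tau\in\mathcal T_i$. The same variables serve all $k$ and $\mathcal S$.

Finally, reduce the alphabets as in Appendix B and pass to a convergent subsequence of joint laws. The limit satisfies (11) exactly. ∎

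### B. Networks covered by the theorem

We say that $X$ is *Markov on a graph* $\mathcal G$ with vertex set $\Sigma$ if each $X_i$ is independent of all other sources given its neighbors. This graph describes dependence and is unrelated to the communication graph.

For such a source, (A) holds if $\mathcal G$ is bipartite. Chains, trees and rectangular grids are examples. Assumption (B) holds if each sink requests all neighbors of each of its helpers.

**Corollary 1.** *For unrestricted DIR, the following statements hold.*

1. *Let $M\le2$. Suppose that, at each sink, the unrequested sources are mutually independent given the requested ones. Then $\mathcal R=\mathcal R^*$. This includes every network with $N=M=2$.*
2. *Let $X$ be Markov on a bipartite graph, and suppose that no sink omits two adjacent sources from its request. If every source is omitted by at most one sink, then $\mathcal R=\mathcal R^*$, for any $M$.*
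3. *Let $X$ be Markov on a bipartite graph, and suppose that no sink omits two adjacent sources. If the communication graph is a path, then, for any $M$, the minimum cost equals the minimum over $\mathcal R^*$ for the following families: $\mathcal P_i$ consists of the initial segments of sinks met when moving left or right from $E_i$.*

*Proof.* In case 1, the packets from a source to a given sink are nested, which gives (C). The hypothesis gives (B). It also gives (A), with $\mathcal H_1=\Sigma\setminus\Sigma_1$ and $\mathcal H_2=\mathcal H\setminus\mathcal H_1$.

In cases 2 and 3, (A) and (B) follow from the Markov property. In case 2, each source has at most one nonempty trace, so (C) holds.

In case 3, replace each packet by a copy for each direction in which it travels. Address each copy to all the sinks it passes. The cost is unchanged, and no sink loses information. The resulting packets from a source to a given sink are nested, so (C) holds. ∎

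For the network of Section III-B, the four packets reaching $S_1$ carry the variables $X_1,V_1,V_2,V_2$. Removing the redundant inequalities from (11) leaves (2).

### C. Odd cycles

Lemma 2 assigns the past to one class of helpers and the future to the other. The next theorem shows that the restriction to two classes reflects a real limitation of the formula.

Let $M=N\ge2$, let $\Sigma=\Pi$ and $\Sigma_k=\Sigma\setminus\{k\}$, and allow all packets. Each sink has exactly one helper, and (B) and (C) hold for every source distribution.

**Theorem 4.** *In this network, $\mathcal R=\mathcal R^*$ for every finite source that is Markov on $\mathcal G$ if and only if $\mathcal G$ is bipartite. If $\mathcal G$ is not bipartite, some source that is Markov on $\mathcal G$ has an achievable tuple outside both $\mathcal R^*$ and $\mathcal R_{\rm VAR}$.*

The bipartite case is Corollary 1(2). The counterexample, given in Appendix D, uses the quadratic form $u^2-2w^2$. This form has no nonzero rational zero, but the sum of two copies of it vanishes on a rational plane. Coding pairs of samples exploits that plane.

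## VI. Conclusion

We enlarged the achievable region for dispersive information routing and showed that the resulting reduction in cost can be unbounded. Under (A)–(C), we determined the complete rate region. This settles all networks with two sources and two sinks, as well as the larger networks of Corollary 1. On every non-bipartite dependence graph the formula can fail, even when each sink has only one helper.

## References

[1] K. Viswanatha, E. Akyol and K. Rose, "Minimum communication cost for joint distributed source coding and dispersive information routing," arXiv:1209.4383, 2012.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[4] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

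[5] T. S. Han and K. Kobayashi, "A unified achievable rate region for a general class of multiterminal source coding systems," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[6] I. Csiszár and J. Körner, "Towards a general theory of source networks," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[7] S. I. Gelfand and M. S. Pinsker, "Coding of sources on the basis of observations with incomplete information," *Probl. Inf. Transm.*, vol. 15, 1979.

[8] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1110.3069.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

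[11] D. Krithivasan and S. S. Pradhan, "Distributed source coding using Abelian group codes," arXiv:0808.2659.

[12] F. Shirani and S. S. Pradhan, "An achievable rate-distortion region for multiple descriptions source coding based on coset codes," arXiv:1602.01911.

[13] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] J. Muramatsu, "Distributed source coding, multiple description coding, and source coding with side information at decoders using constrained-random number generators," arXiv:2410.07939.

[15] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "Compute–forward for DMCs: Simultaneous decoding of multiple combinations," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[16] F. Shirani and S. S. Pradhan, "A new achievable rate-distortion region for distributed source coding," arXiv:1906.08810.

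[17] C. Brolin, J. Chen and Y. Liu, "On the tightness of the Zhang–Berger region for two-description coding," arXiv:2612.16425.

[18] R. Cristescu, B. Beferull-Lozano and M. Vetterli, "Networked Slepian–Wolf: Theory, algorithms, and scaling laws," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

## Appendix A: Error Analysis for Theorem 1

Fix a choice satisfying (6)–(8), and let $0<\delta<1$. Put $\delta'=\delta(1+\dim L\sum_hr_h)$. Multiply every $r_h$ by $1-\delta$. Then add one hash of rate $\delta'$, with no fixed forms, for which each encoder sends all its forms to $\Pi$.

Now (6) is strict whenever its left side is positive, and (7) is strict for every $B\ne D_k$. The packet rates have increased by at most $O(\delta)$. Since $\mathcal R$ is closed and convex, it suffices to prove achievability in this situation.

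*Binning.* Let the $G_h$ be independent uniform $m_h\times n$ matrices over $\mathbb F$, where $m_h=\lfloor nr_h/\log|\mathbb F|\rfloor$. In a first experiment, draw $(Q^n,X^n,U^n)$ iid and independently of the matrices. For a form $a$, let $a^n\in\mathbb F^n$ be its sequence of values.

Packet $(i,K)$ carries $G_ha^n$ for every $h$ and every $a$ in a basis of $P_{h,i,K}$. Let $\Phi_i$ be the corresponding list for bases of the $F_{h,i}$. Reveal $Q^n$, the matrices and all the $\Phi_i$ to every sink.

Consider two candidate sequences, and let $B$ be the subspace of forms whose value sequences agree on them. For a subspace $C$ of forms, the differences of the value sequences form a space of dimension $\dim C-\dim(C\cap B)$. Hence the two candidates have the same $G_h$-hashes on $C$ with probability
$$|\mathbb F|^{-m_h(\dim C-\dim(C\cap B))}.\tag{14}$$

*Decoding.* Sink $S_k$ looks for the unique sequence $u_{D_k}^n$ that is typical with $Q^n$ and has the correct hashes on all the spaces $C_{h,k}\cap D_k$. Fix a proper subspace $B\subset D_k$. At most $2^{n(H(U_{D_k}|U_B,Q)+\epsilon)}$ typical candidates agree with the true sequence exactly on $B$, where $\epsilon$ can be made arbitrarily small.

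By (14) and the strict form of (7), the probability that one of these candidates passes all the tests tends to zero. There are finitely many subspaces, so the error probability vanishes.

*Uniformity of the fixed hashes.* Fix $i$ and condition on $(x_i^n,q^n)$. Let $\mu$ be the conditional law of $U_i^n$, restricted to the sequences $u^n$ that satisfy
$$P(U_B^n=u_B^n|x_i^n,q^n)\le2^{-n(H(U_B|X_i,Q)-\epsilon)}\quad\text{for all }B\subseteq L_i.$$
By the law of large numbers, its total mass $|\mu|$ tends to one on average.

Let $\nu$ be the image of $\mu$ under $\Phi_i$, and let $\pi$ be the uniform law on all lists of the same format. Write $B(u,u')$ for the agreement subspace of two sequences. Cauchy–Schwarz and (14) give
$$E\big\|\nu-|\mu|\pi\big\|_1^2\le\sum_{u,u'}\mu(u)\mu(u')\Big(\prod_h|\mathbb F|^{m_h\dim(F_{h,i}\cap B(u,u'))}-1\Big).$$
A subspace $B$ contributes zero if the left side of (6) is zero. Otherwise it contributes at most
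$$2^{n\left(\sum_hr_h\dim(F_{h,i}\cap B)-H(U_B|X_i,Q)+\epsilon\right)},$$
which tends to zero for small $\epsilon$. Thus $\Phi_i$ is asymptotically uniform, in total variation, given $X_i^n$, $Q^n$ and the matrices.

*Encoding.* In a second experiment, draw the $\Phi_i$ uniformly and independently of everything else. Encoder $i$ draws $U_i^n$ from its conditional law in the first experiment, given $X_i^n$, $Q^n$, $\Phi_i$ and the matrices. If that law is undefined, it uses an arbitrary sequence.

In both experiments, the pairs $(\Phi_i,U_i^n)$ are independent across $i$ given $X^n$, $Q^n$ and the matrices. The total variation distance between the experiments is therefore at most the sum of the $N$ distances just bounded. Hence the error probability also vanishes in the second experiment.

There, $Q^n$, the matrices, the $\Phi_i$ and the encoders' local randomness are independent of the sources. Fixing a good realization of them gives a deterministic code. ∎

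## Appendix B: Cardinality Bounds in Theorem 3

Assume (C), and take the law (13). Each right side of (11) is a difference of two conditional entropies of $X$. In each entropy, encoder $i$ contributes either nothing, or $X_i$, or a single variable $V_{i,\tau}$. Indeed, the finest variable in a chain determines the others, and the variables $V_{i,\tau}$ are irrelevant once $X_i$ is given.

Fix a value $q$, an encoder $i$, and the channels of all other encoders. An entropy to which encoder $i$ contributes $V_{i,\tau}$ then has the form
$$\sum_vP(V_{i,\tau}=v|q)\,\varphi\big(P_{X_i|V_{i,\tau}=v,\,q}\big)$$
for a fixed function $\varphi$.

Fix $\tau$ and a value $v^+$ of its parent variable. We reweight the values $v$ of $V_{i,\tau}$ that map to $v^+$. For each $v$, we keep the conditional law of $X_i$ and of the descendant variables.

Preserving $P(X_i=x,V_{i,\tau^+}=v^+|q)$ for all $x$ imposes $|\mathcal X_i|$ linear conditions on the weights. Under these conditions, the laws along all other branches can be kept unchanged, and each right side of (11) is affine in the weights. Preserving the right sides imposes $\kappa$ further conditions. A basic nonnegative solution of this system has at most $|\mathcal X_i|+\kappa$ nonzero weights.

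Carry out this reduction from the roots downwards, one encoder at a time, for every $q$. Label each value by its sequence of child indices. Chains have length at most $M$, so $V_{i,\tau}$ needs at most $(|\mathcal X_i|+\kappa)^M$ labels. Carathéodory's theorem then reduces $Q$ to $\kappa+1$ values.

All right sides of (11) have been preserved. The reduced joint laws form a compact set on which these right sides are continuous. Hence $\mathcal R^*$ is closed. ∎

## Appendix C: Proof of Theorem 2

We use the following consequence of (4) and (5), both here and in Appendix D.

**Lemma 3.** *Take a generating tuple of $\mathcal R_{\rm VAR}$, a sink $k$, a set $S\subseteq\Sigma$, and up-sets $\mathcal A_i\subseteq\mathcal J(k)$ for $i\notin S$. Suppose that, for $i\in\Sigma_k\setminus S$, no member of $\mathcal A_i$ is contained in $\Pi_i$. Then*
$$\sum_{i\notin S}\sum_{K\in\mathcal J(k)\setminus\mathcal A_i}(R_{i,K}+\rho_{i,K})\ge H\big(X_{\Sigma_k},(U_{i,\mathcal J(k)})_{i\notin S}\,\big|\,(U_{i,\mathcal A_i})_{i\notin S},X_S\big).$$

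*Proof.* Use (4) with $\mathcal A_i=\mathcal J(k)$ for $i\in S$, and use (5) with $\Gamma=\Sigma_k\setminus S$. Add $X_S$ to the conditioning in both. The auxiliary variables of the encoders in $S$ can then be deleted from the conditioning. Now add the two inequalities. By the hypothesis, every nonzero $\tilde R_{i,K}$ in (5) belongs to a packet counted on the left. ∎

*The achievable point.* Let $U_0=X_0$, and embed each $Y_k$ in $\mathbb F^2$. Use one hash of rate $\varepsilon z$, with both forms of $X_0$ sent to $\Pi$. Use a second hash of rate $3z$, with both forms of $Y_k$ sent to $S_k$.

Let $D_k$ be spanned by the forms of $Y_k$ and by $X_0'+c_kX_0''$. If $B$ misses a form of $Y_k$, the left side of (7) is at least $3z\ge H(U_{D_k})$. The only other proper subspace is the span of the forms of $Y_k$. There (7) reads $\varepsilon z\ge H(Z_k|Y_k)$, which holds with equality. Condition (6) is trivial. The cost is $2\varepsilon z(1+1/M)$.

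*The lower bound.* Since the cost is linear, it suffices to consider a generating tuple of $\mathcal R_{\rm VAR}$. Let $R_0$ be the total rate sent by $X_0$, and let $\omega_Z$ be the total rate sent by all the $Z_k$. Let $\omega_Y$ be the total rate, over all $k$, that $Y_k$ sends to sets other than $\{k\}$. Put $\omega=R_0+\omega_Y+\omega_Z$. The cost $C$ satisfies
$$C\ge R_0+M\omega_Z,\qquad C\ge\omega/M^2.\tag{15}$$

Let $\hat U_K=U_{0,K}$ for $|K|>1$, and let $\hat U_{\{k\}}=(U_{0,\{k\}},Z_k)$. Since $Z_k$ is a function of $X_0$, condition (3) also holds for $\hat U$.

Apply Lemma 3 with an up-set $\mathcal A_0=\mathcal A$ not containing $\{k\}$, and with all other up-sets empty. For $i\notin S\cup\{0\}$, encoder $i$ contributes at least $H(U_{i,\mathcal J(k)}|X_i)\ge\rho_i(\mathcal J(k))$ to the entropy on the right. Cancelling these terms gives
$$\sum_{K\in\mathcal J(k)\setminus\mathcal A}(R_{0,K}+\rho_{0,K})+\omega_S\ge H(\hat U_{\mathcal J(k)}|\hat U_{\mathcal A},X_S).\tag{16}$$
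Here we may take $\omega_S=\omega_Y+\omega_Z$ when $X_S=Y_k$, and $\omega_S=\omega_Z$ when $X_S=Y=(Y_1,\dots,Y_M)$.

Define $f(\mathcal A)=H(\hat U_{\mathcal A})-\rho_0(\mathcal A)$. This function is submodular. By (3), $f(\mathcal A)\ge I(X_0;\hat U_{\mathcal A})\ge0$ on up-sets, so $f$ is also subadditive on up-sets.

Take $\mathcal A=\emptyset$ and $X_S=Y_k$ in (16). Since $I(\hat U_{\mathcal J(k)};Y_k)\le I(X_0;Y_k)\le z$, we obtain $f(\mathcal J(k))\le z+\omega$. For $l\ne k$ we also have $f(\mathcal J(k)\cup\mathcal J(l))\ge H(Z_k,Z_l)=2z$. Submodularity gives
$$f(\mathcal J(k)\cap\mathcal J(l))\le2\omega.$$
Put $\mathcal B_k=\mathcal J(k)\cap\bigcup_{l<k}\mathcal J(l)$. By subadditivity,
$$I(Z_k;\hat U_{\mathcal B_k})\le f(\mathcal B_k)\le2M\omega.\tag{17}$$

Next take $\mathcal A=\mathcal B_k$ and $X_S=Y$ in (16). Since $\hat U_{\mathcal J(k)}$ contains $Z_k$, the right side is at least
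$$H(Z_k|\hat U_{\mathcal B_k},Y)+H(\hat U_{\mathcal J(k)}|\hat U_{\mathcal B_k},X_0).$$
The first term equals $\varepsilon H(Z_k|\hat U_{\mathcal B_k})$, which is at least $\varepsilon(z-2M\omega)$ by (17). By the chain rule and (3), the second terms sum over $k$ to at least $H((\hat U_K)_K|X_0)\ge\sum_K\rho_{0,K}$.

The families $\mathcal J(k)\setminus\mathcal B_k$ partition the nonempty subsets of $\Pi$. Summing (16) over $k$ therefore gives
$$R_0+M\omega_Z\ge M\varepsilon(z-2M\omega).$$
With (15), this yields $C\ge M\varepsilon z-2\varepsilon M^4C$. Since $2\varepsilon M^4=1/M$, we obtain $C\ge M\varepsilon z/(1+1/M)$. The ratio of the two costs is at least $M/(2(1+1/M)^2)\ge M/2-1$. ∎

## Appendix D: The Counterexample in Theorem 4

*The source.* Let the vertices $1,\dots,m$ form an odd cycle of $\mathcal G$, and put $b=4\cdot3^m$. Sources outside the cycle are constant. For $i\le m$, let $X_i=(X_i',X_i'')$ take values in $\{1,\dots,b\}^2$, with
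$$p(x)\propto\exp\Big(\theta\Big[\sum_{i=1}^{m-1}(x_i'x_{i+1}'+x_i''x_{i+1}'')+x_m'x_1'-2x_m''x_1''\Big]\Big).$$
This source is Markov on $\mathcal G$. Choose $\theta>0$ so small that $H(X)\ge2m\log b-1$.

*A code on pairs of samples.* For two samples, put $u_i=(X_i'(1),X_i'(2))$ and $w_i=(X_i''(1),X_i''(2))$, regarded as column vectors. For $i\le m$ let
$$A=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
T_i=\begin{cases}u_i-Aw_i,&i\text{ odd},\\ Au_i+w_i,&i\text{ even},\end{cases}$$
and let $T_i$ be constant for $i>m$. Write $T=(T_i)_{i\in\Sigma}$.

Within a level set of $T_i$, differences of $(u_i,w_i)$ have the form $(Aw,w)$ for odd $i$, and $(u,-Au)$ for even $i$. Since $A$ is symmetric and $A^2=2I$,
$$\langle Aw,u\rangle+\langle w,-Au\rangle=0,\qquad\langle Aw,Aw'\rangle-2\langle w,w'\rangle=0.$$
The first identity applies to the edges $(i,i+1)$. The second applies to the edge $(m,1)$, whose endpoints are both odd. Thus, on a product of level sets, the exponent of the two-sample pmf is a sum of functions of the individual sources. The pairs $X_i^2=(X_i(1),X_i(2))$ are therefore mutually independent given $T$.

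Put $\eta_i=\tfrac12H(X_i^2|T)$. Each $T_i$ takes at most $(3b)^2$ values, so
$$\sum_i\eta_i=H(X)-\tfrac12H(T)\ge2m\log b-1-m\log(3b)=(m-1)\log b+1.\tag{18}$$

By Slepian–Wolf coding, every sink recovers the sequence of values of $T$ when $R_{i,\Pi}=\tfrac12H(T_i|T_1,\dots,T_{i-1})$. Sink $S_k$ then recovers its requested sources when $R_{i,\{k\}}=\eta_i$ for $i\ne k$. Set all other rates to zero.

For any tuple, define
$$\alpha_k=H(X)-\sum_i\sum_{K\ni k}R_{i,K},\qquad\beta=\sum_{i\ne1}\ \sum_{K:\,1\in K,\ i\notin K}R_{i,K}.$$
The achievable tuple just constructed has
$$\alpha_k=\eta_k,\qquad\beta=\sum_{i\ne1}\eta_i.\tag{19}$$

*A bound for single samples.* Let $\mathcal M$ be the set of pmfs of the form $\mu(x)=p(x)\prod_i\phi_i(x_i)$, with $\phi_i\ge0$. This set is compact, because $p$ is positive and membership means that $\mu/p$, after normalization, is a product pmf.

For $\mu\in\mathcal M$, consider Han's dual total correlation [19],
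$$\Delta(\mu)=H_\mu(X)-\sum_iH_\mu(X_i|X_{-i}).$$
For any ordering of the sources, it equals $\sum_iI_\mu(X_i;X_{>i}|X_{<i})$. It is therefore nonnegative, and it vanishes only if $\mu$ is a product pmf.

Suppose that $\Delta(\mu)=0$, and let $\prod_i\Omega_i$ be the support of $\mu$. On this support, $\log p$ is a sum of functions of the individual $x_i$. For $i\le m$, let $\mathcal L_i\subseteq\mathbb Q^2$ be the span of the differences of elements of $\Omega_i$. Taking mixed second differences of $\log p$ shows that adjacent spaces $\mathcal L_i$ are orthogonal under the bilinear form of their edge.

These forms are nondegenerate, so adjacent dimensions sum to at most $2$. Hence $\sum_i\dim\mathcal L_i\le m$. Because the cycle is odd, equality would force every $\mathcal L_i$ to be a line. Successive lines $\mathcal L_1,\dots,\mathcal L_m$ would then be perpendicular, so $\mathcal L_m=\mathcal L_1$. The last edge would give a nonzero rational solution of $u^2=2w^2$, which is impossible. Thus $\sum_i\dim\mathcal L_i\le m-1$.

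Since $|\Omega_i|\le b^{\dim\mathcal L_i}$, we conclude that $\Delta(\mu)=0$ implies $H_\mu(X)\le(m-1)\log b$. On the compact subset of $\mathcal M$ where $H_\mu(X)\ge(m-1)\log b+\tfrac12$, the function $\Delta$ is therefore bounded away from zero. So there is a finite $\lambda\ge0$ such that
$$H_\mu(X)\le(m-1)\log b+\tfrac12+\lambda\Delta(\mu)\qquad\text{for all }\mu\in\mathcal M.\tag{20}$$

*A constraint on both regions.* We claim that every point of $\mathcal R^*$, and every generating tuple of $\mathcal R_{\rm VAR}$, admits separately generated $V=(V_i)_i$ and numbers $\sigma_i\ge0$ such that
$$\alpha_k\le H(X_k|X_{-k},V,Q)-\sigma_k\quad\text{for all }k,\qquad\beta\ge H(X_{-1}|V,Q)-\sum_{i\ne1}\sigma_i.\tag{21}$$

For $\mathcal R^*$, take $V_i=V_{i,\{i\}}$ and $\sigma_i=0$. The first inequality is (11) with $\mathcal S=\mathcal I_k$. The second is (11) at sink $1$, with $\mathcal S$ the set of packets whose trace is empty.

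For $\mathcal R_{\rm VAR}$, take $Q$ constant, $V_i=U_{i,\mathcal J(i)}$, and $\sigma_i=H(V_i|X_i)-\rho_i(\mathcal J(i))$. These numbers are nonnegative by (3). Lemma 3, with $S$ and all up-sets empty, gives
$$H(X)-\alpha_k+\sum_i\rho_i(\mathcal J(k))\ge H(X_{-k})+\sum_{i\ne k}H(U_{i,\mathcal J(k)}|X_i)+H(V_k|X_{-k}).$$
By (3), it follows that
$$H(X)-\alpha_k\ge H(X_{-k})+I(X_k;V_k|X_{-k})+\sigma_k,$$
which is the first inequality of (21).

Next apply Lemma 3 at sink $1$, with $S=\emptyset$ and $\mathcal A_i=\mathcal J(1)\cap\mathcal J(i)$. Enlarging the conditioning to $V$ gives
$$\beta+\sum_{i\ne1}\rho_i(\mathcal J(1)\setminus\mathcal J(i))\ge H(X_{-1}|V)+\sum_{i\ne1}H(U_{i,\mathcal J(1)}|V_i,X_i).$$
Condition (3) for the up-set $\mathcal J(1)\cup\mathcal J(i)$ gives
$$H(U_{i,\mathcal J(1)}|V_i,X_i)\ge\rho_i(\mathcal J(1)\setminus\mathcal J(i))-\sigma_i.$$
The second inequality of (21) follows, and the claim is proved.

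*Separation.* By (1), every conditional law of $X$ given $(V,Q)$ lies in $\mathcal M$. Let $\bar\Delta$ be the average of $\Delta$ over these laws. Then
$$\bar\Delta=H(X_{-1}|V,Q)-\sum_{i\ne1}H(X_i|X_{-i},V,Q).$$
By (21) and the nonnegativity of $\Delta$,
$$\bar\Delta\le\beta-\sum_{i\ne1}\alpha_i,\qquad\sum_k\alpha_k\le H(X|V,Q).$$
Averaging (20) now yields
$$\sum_k\alpha_k\le(m-1)\log b+\tfrac12+\lambda\Big(\beta-\sum_{i\ne1}\alpha_i\Big).$$
This inequality is affine in the rates, so it holds throughout $\mathcal R^*$ and $\mathcal R_{\rm VAR}$. By (18) and (19), the achievable tuple constructed above violates it. ∎
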